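# A Characterization of Conjugate Prior Families, and the Existence of Exact Population Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian inference reduces to vector addition when the prior and posterior belong to one exponential family. Existing theory derives this family from the likelihood. Here we start from the family, and determine when it is the conjugate family of any regular likelihood at all. The answer is geometric: the values of its sufficient statistic must lie on a level set of an analytic function with positive definite Hessian, and nothing else is required. No assumption is made about the latent space. The proof shows that every such function is an exact log-partition function for integer-valued data, provided that the sample size is random and observed. We apply this result to probabilistic population codes, whose finite Poisson versions are only approximately conjugated. For directional stimuli, an exact code exists if and only if the tuning vectors positively span the stimulus space, so that an angle requires exactly three neurons. Under this condition every approximate code is close to an exact one with the same parameters. For directions in three or more dimensions, exactness requires noise correlations. Finally, we construct factor models of every even polynomial degree with free loadings and exact inference and learning.

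## 1. Introduction

Exact inference in a latent variable model (LVM) usually depends on conjugacy. Diaconis and Ylvisaker [6] attached a conjugate prior family to every natural exponential family, and Arnold, Castillo and Sarabia [1] described the general form of such families. Sokoloski [13] carried this theory over to LVMs, and showed that conjugacy is equivalent to one equation on the log-partition function of the observations. The solutions are called conjugated harmoniums. Their posteriors and marginal likelihoods can be computed from the log-partition function of the latent family.

A modeller would therefore like to choose the latent family first. The theory does not say whether the equation can then be solved. It can for mixtures and linear Gaussian models, but for a finite population of neurons encoding an angle, [13] obtains only approximate solutions.

Bar-Lev, Enis and Letac [3] called the search for a likelihood, given the priors, the dual problem of conjugacy. They reduced it to the study of a class of measures, and investigated the structure of that class and several familiar examples. We know of no earlier criterion for when the class contains an informative likelihood.

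In this paper we give a necessary and sufficient criterion for regular likelihoods. Log-partition functions are analytic and convex, which yields an immediate necessary condition. One would expect further conditions, because log-partition functions are very special among convex functions. Their exponentials must be Laplace transforms [2], and none is a polynomial of degree greater than two [12]. We show that none of this additional structure matters. If the conjugation equation can be solved with an analytic function whose Hessian is positive definite, then it can be solved with the log-partition function of a count distribution.

Our construction is modelled on Wald's identity [14], by which a stopped random walk has the same form of likelihood as a sample of fixed size. A general convex function has no associated random walk. However, saddlepoint integrals [5] provide positive approximations to the distributions that the walk would have, with exponentially small errors. We stop this approximate walk in stages, and at each stage hold back enough mass to absorb the errors of the next. The limit is exact.

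The closest mathematical precedent we know is Lempert's embedding of compact, analytic, strictly pseudoconvex hypersurfaces into an infinite-dimensional sphere [9, 10]. Averaging such an embedding over a torus produces positive exponential series that are constant on a compact convex hypersurface. Our argument is independent of these results and does not need compactness.

## 2. Background

We follow the terminology of [13]. Identities in the latent state $z$ are required to hold at every $z$. Analytic means real analytic, and $\mathbb N$ includes zero.

### 2.1 Conjugated Harmoniums

The latent exponential family $\mathcal M_Z$ consists of the densities
$$q_Z(z)=e^{\theta_Z\cdot s(z)-\psi_Z(\theta_Z)}$$
on a sample space $\mathcal Z$. We write $S=s(\mathcal Z)\subseteq\mathbb R^d$ for the range of the sufficient statistic. We assume that $s$ is minimal, so that $S$ lies in no affine hyperplane.

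Let $\mathcal M_X$ be an observable exponential family with sufficient statistic $s_X$ and log-partition function $\psi_X$. A harmonium likelihood assigns to $z$ the member of $\mathcal M_X$ with natural parameters $\theta_X+\Theta s(z)$. It is *regular* if these parameters always lie in the interior of the natural parameter space. It is *conjugated* if
$$\psi_X(\theta_X+\Theta s(z))=\rho\cdot s(z)+\chi \tag{2.1}$$
for some $\rho$ and $\chi$. In that case an observation $x$ adds $\Theta^\top s_X(x)-\rho$ to the natural parameters of the prior [13].

### 2.2 The Dual Problem

More generally, a likelihood is any family of probability densities $f(\cdot\mid z)$ with respect to a measure $\mu_X$. Dividing the posterior by the prior shows that conjugacy to $\mathcal M_Z$ amounts to the form
$$f(x\mid z)=a(x)\,e^{v(x)\cdot s(z)}. \tag{2.2}$$
We call $v(x)$ the *update*, since it is the vector added to the parameters of the prior. The likelihood is normalized exactly when
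$$L(u)=\int a(x)\,e^{v(x)\cdot u}\,d\mu_X(x) \tag{2.3}$$
equals $1$ on $S$. This is the reduction behind [3].

We call the likelihood *regular* if $L$ is finite on a neighbourhood of $S$. Equivalently, the update has a finite moment generating function near the origin under every $z$. This holds for every regular conjugated harmonium. We call the likelihood *informative* if its distribution depends on $z$.

Finally, $\mathcal M_Z$ is a *minimal conjugate family* for the likelihood if the updates do not lie almost surely in a proper linear subspace. Every component of $s$ is then needed, and distinct points of $S$ give distinct distributions of the data.

## 3. Conjugation and Convexity

In this section we state our two main theorems. Longer proofs are collected in the Appendix.

### 3.1 Potentials

We first isolate the two elementary properties of a log-partition function.

**Definition 3.1 (Potential).** A potential is an analytic function $F$ on a nonempty open convex set $\Omega\subseteq\mathbb R^d$ whose Hessian is positive definite everywhere.

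If $F$ is a log-partition function, then a sample of size $t$ with total $n$ has likelihood proportional to $e^{n\cdot u-tF(u)}$. For a general potential there may be no fixed $t$ at which any base measure normalizes this expression. The next theorem shows that it can always be normalized jointly over $n$ and $t$.

**Theorem 3.2 (The Realization Theorem).** *Let $F$ be a potential on $\Omega$, let $g$ be an analytic function on $\Omega$ with $\inf g>0$, and let $C\subset\Omega$ be compact. There is a $c>0$ such that, for every sufficiently large integer $t_0$, there are weights $\nu(n,t)\ge0$ with the following properties. The weights are supported on pairs with $t\in\{t_0,2t_0,4t_0,\dots\}$ and $n\in\mathbb Z^d\cap t\nabla F(\Omega)$.*

1. *For every $u\in\Omega$,*
$$\sum_{n,t}\nu(n,t)\,e^{n\cdot u-tF(u)}=g(u). \tag{3.1}$$
2. *The series $\sum_{n,t}\nu(n,t)e^{n\cdot u-t\lambda}$ converges for all $(u,\lambda)$ in a neighbourhood of the graph of $F$.*
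3. *For $u\in C$, the terms of (3.1) with $t>t_0$ sum to at most $e^{-ct_0}$. Moreover, $\nu(n,t_0)>0$ for every $n\in\mathbb Z^d\cap t_0\nabla F(C)$.*

When $g=1$, the terms of (3.1) are the probabilities of an observation $(N,T)$. By the third property, the sample size $T$ is nearly deterministic. An event of exponentially small probability is enough to remove every obstruction to $F$ being a log-partition function.

### 3.2 Conjugate Prior Families

We can now characterize the latent families that support conjugation.

**Theorem 3.3 (The Convexity Theorem).** *For an exponential family $\mathcal M_Z$ of dimension $d$ on an arbitrary sample space, the following are equivalent.*

*(a) $\mathcal M_Z$ is a minimal conjugate family for some regular likelihood.*

*(b) There is a potential whose domain contains $S$ and which vanishes on $S$.*

*(c) $\mathcal M_Z$ is a minimal conjugate family for a regular conjugated harmonium whose observation is a vector of $d+1$ counts, with sufficient statistic $s_X(x)=x$.*

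Since we may subtract an affine function from a potential, (b) says that $F(s(z))=\rho\cdot s(z)+\chi$ for some potential $F$. This is Equation (2.1), without the requirement that $F$ be a log-partition function.

The theorem also covers conjugate families that are not minimal. If the updates span only a subspace, then (2.2) involves only the projection of $s$ onto that subspace. Thus $\mathcal M_Z$ is conjugate to some informative regular likelihood if and only if some nonzero projection of $s$ satisfies (b).

On compact latent spaces, the criterion can be read from the shapes of the densities.

**Corollary 3.4.** *Let $\mathcal Z$ be a compact analytic manifold without boundary, possibly a finite set, and let $s$ be an analytic embedding. Then the conditions of Theorem 3.3 hold if and only if every $z\in\mathcal Z$ is the unique maximizer of $\theta_Z\cdot s$ for some $\theta_Z$, with nonsingular Hessian at $z$.*

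In other words, such a family is a minimal conjugate family precisely when it can express a single nondegenerate peak of belief at each state. For example, consider the circular family with
$$s(z)=(\cos z+a\cos2z,\ \sin z+a\sin2z),\qquad |a|<\tfrac12 .$$
The curvature of this simple closed curve has the sign of $1+8a^2+6a\cos z$. The family therefore satisfies the criterion exactly when $|a|<1/4$.

## 4. Example Conjugated Harmoniums

We next revisit two settings considered in [13].

### 4.1 Bayesian Parameter Estimation

The classical conjugate family has sufficient statistic $(z,\psi_X(z))$. Theorem 3.2 shows that the statistic $(z,F(z))$ defines a conjugate family for every potential $F$, with update $(N,-T)$.

For instance, the densities proportional to $e^{az-b(z^2+z^4)}$ on $\mathbb R$ form a conjugate family, although no positive multiple of $z^2+z^4$ is a log-partition function [12]. In contrast, the statistic $(z,z^4)$ fails condition (b). That condition would give a linear combination of $z$ and $z^4$ that is at least $z^2$ near the origin.

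The same reasoning applies to quasi-likelihoods [15], which are specified by a variance function and need not correspond to any distribution.

**Corollary 4.1.** *Let $V$ be a positive analytic function on an open interval. There is a model for a response $Y$ and a weight $T$ whose log-likelihood for the parameter $m$ is exactly*
$$T\int^m\frac{Y-m'}{V(m')}\,dm',$$
*up to a term that does not depend on $m$.*

*Proof.* Define $u$ by $du=dm/V(m)$, and $F$ by $F'(u)=m$. Then $F''=V>0$. Apply Theorem 3.2 with $g=1$, and put $Y=N/T$. ∎

This includes $V(m)=m^p$ with $0<p<1$, for which no exponential dispersion model exists [8].

### 4.2 Probabilistic Population Codes

A population code for $k$ neurons is a harmonium likelihood on $\mathbb N^k$ of the form
$$q(n\mid z)=\mu_N(n)\,e^{n\cdot(\theta_N+\Theta s(z))-\psi_N(\theta_N+\Theta s(z))}.$$
This is the class of Poisson-like codes of Ma et al. [11]. Independent Poisson neurons correspond to $\mu_N(n)=1/\prod_i n_i!$, and other base measures allow other count distributions and noise correlations. We call the rows $w_1,\dots,w_k$ of $\Theta$ the tuning vectors. They *positively span* $\mathbb R^d$ if every vector is a nonnegative combination of them.

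Our first result turns approximate conjugation into exact conjugation.

**Theorem 4.2 (The Completion Theorem).** *Suppose that $S$ is compact and satisfies condition (b) of Theorem 3.3. Consider a regular population code whose tuning vectors positively span $\mathbb R^d$, and suppose that*
$$|\psi_N(\theta_N+\Theta s(z))-\rho\cdot s(z)-\chi|<\varepsilon\quad\text{for all }z.$$
*For every $R$ there is a base measure $\mu_N'\ge\mu_N$, equal to $\mu_N$ unless every count exceeds $R$, such that the code with base measure $\mu_N'$ and the same $\theta_N$ and $\Theta$ has the following properties.*

1. *It is regular, and it distinguishes the points of $S$.*
2. *It is conjugated, with conjugation parameters $\rho$ and $\chi+\varepsilon$.*
3. *At every $z$, it is within total variation distance $1-e^{-2\varepsilon}$ of the original code.*

For example, take eight Poisson neurons with rates $e^{\cos(z-2\pi i/8)}$. Their sum is $8I_0(1)+16\sum_{j\ge1}I_{8j}(1)\cos 8jz$, where $I_j$ is the modified Bessel function. We may take $\varepsilon=1.6\times10^{-6}$. Adding population-wide bursts of total probability below $3.2\times10^{-6}$ therefore makes the von Mises update exact.

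For directional stimuli we can determine exactly which tuning vectors are possible.

**Theorem 4.3.** *Let $\mathcal M_Z$ be the von Mises–Fisher family on the unit sphere in $\mathbb R^d$, where $d\ge2$ and $s(z)=z$. Call a population code exact if it is regular, informative and conjugated.*

1. *Vectors $w_1,\dots,w_k$ are the tuning vectors of an exact code if and only if they positively span $\mathbb R^d$. The least possible number of neurons is therefore $d+1$.*
2. *No exact code consists of independent Poisson neurons.*
3. *If $d\ge3$, no exact code consists of conditionally independent neurons, whatever their count distributions.*

## 5. Inference and Learning with Potentials

The base measure in Theorem 4.2 depends on the parameters of the code. For learning, we would like one base measure to serve a whole family of parameters. Theorem 3.2 provides this, because its weights are built from the potential alone.

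**Corollary 5.1.** *Let $F$ be a potential on $\Omega\subseteq\mathbb R^k$, and let $\nu$ be weights from Theorem 3.2 with $g=1$. Suppose that $\theta+\Theta s(z)\in\Omega$ and*
$$F(\theta+\Theta s(z))=\rho\cdot s(z)+\chi\quad\text{for all }z. \tag{5.1}$$
*Then*
$$f(n,t\mid z)=\nu(n,t)\,e^{n\cdot\theta-t\chi+(\Theta^\top n-t\rho)\cdot s(z)}$$
*is a regular conjugated harmonium likelihood. For a prior with parameters $\theta_Z$, the posterior has parameters $\theta_Z+\Theta^\top n-t\rho$, and the marginal likelihood is given by*
$$\log q(n,t)=\log\nu(n,t)+n\cdot\theta-t\chi+\psi_Z(\theta_Z+\Theta^\top n-t\rho)-\psi_Z(\theta_Z). \tag{5.2}$$

*Proof.* Substitute $u=\theta+\Theta s(z)$ in (3.1) and use (5.1). Regularity is the second property in Theorem 3.2. Integrating against the prior gives (5.2). ∎

The term $\log\nu(n,t)$ is the same for all parameters that satisfy (5.1). It therefore drops out of cross-entropy gradients and expectation-maximization, and never has to be computed to fit the model.

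As an example, let $F$ be a polynomial potential of degree $D$ on $\mathbb R^k$. Let the components of $s$, together with the constants, span the polynomials in $z$ of degree at most $D$. Then $F(b+Wz)$ satisfies (5.1) for every bias $b$ and loading matrix $W$.

With $F(u)=|u|^2/2$ and a normal prior, we obtain a factor analysis model for integer data with exactly normal posteriors. Its maximization step is weighted least squares. With $D=4$ and binary $z$, we obtain a model with free loadings that is conjugate to the fourth-order Boltzmann machine. The Gaussian–Boltzmann construction of [13] thus extends to every even degree.

## 6. Discussion

We have shown that analyticity and convexity are the only obstructions to solving the conjugation equation with a regular likelihood. The list of familiar conjugate pairs is short because their observable base measures are fixed in advance. Once the base measure may be chosen, conjugacy becomes a geometric property of the latent statistic.

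Sokoloski [13] asks whether neural circuits can be constrained so that inference is exact. Within the model of Section 4.2, finite populations can be exact under a weak condition on their tuning. The substantial constraint falls on their joint variability. The required change can be very small, so that an exact code may be hard to distinguish experimentally from an approximate one.

These results have limits. They construct observation models, and do not make a prescribed Poisson likelihood conjugate. They do not make $\psi_Z$ easier to compute. We have not characterized likelihoods without exponential moments, or decided whether independent non-Poisson counts can encode an angle exactly.

## Appendix: Proofs

### A.1 Tilting and Tails

Fix a potential $F$ on $\Omega$. Its gradient is a diffeomorphism onto an open set. Write
$$D(y,u)=F(u)-F(y)-\nabla F(y)\cdot(u-y)\ge0 .$$
Choose compact convex sets $C_1,C_2,\dots$ with union $\Omega$, each in the interior of the next, and with $C\subseteq C_1$. Let $l(u)$ be the least $l$ with $u\in C_l$. The constants
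$$\delta_l=\operatorname{dist}\big(\nabla F(C_l),\ \mathbb R^d\setminus\nabla F(C_{l+1})\big),\qquad \beta_l=\inf_{y\in C_l,\ u\in\Omega\setminus C_{l+1}}D(y,u)$$
are positive. For $\beta_l$ this holds because $D(y,\cdot)$ increases along rays from $y$.

Each sequence $a:\mathbb Z^d\to\mathbb R$ below carries a *size* $t$. Its *tilt* at $u$ is
$$a^u(n)=a(n)\,e^{n\cdot u-tF(u)} .$$
Sizes add under convolution, so that $(a*b)^u=a^u*b^u$. If $\nabla F(y)=n/t$, we call $y$ the *saddle* of $n$, and then
$$a^u(n)=a^y(n)\,e^{-tD(y,u)}. \tag{A.1}$$
We call $n$ *remote* from $u$ if $|n/t-\nabla F(u)|\ge\delta_{l(u)}$. If $n$ is not remote, it has a saddle in $C_{l(u)+1}$.

**Lemma A.1.** *For each $l$ there is a $c>0$ such that, for every sequence $a$ of any size $t$ and every $u$ with $l(u)=l$,*
$$\sum_{n\text{ remote from }u}|a^u(n)|\le 2d\,e^{-ct}\sup_{u'\in\Omega}\|a^{u'}\|_1 .$$

*Proof.* For each remote $n$, one of the $2d$ signed coordinate vectors $\omega$ satisfies $\omega\cdot(n/t-\nabla F(u))\ge\delta_l/\sqrt d$. By Taylor's theorem there is a $\tau>0$, depending only on $l$, such that $u+\tau\omega\in C_{l+1}$ and
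$$F(u+\sigma\omega)-F(u)-\sigma\,\omega\cdot n/t\le-\frac{\sigma\delta_l}{2\sqrt d}\qquad(0\le\sigma\le\tau). \tag{A.2}$$
Hence $|a^u(n)|\le e^{-ct}|a^{u+\tau\omega}(n)|$ with $c=\tau\delta_l/(2\sqrt d)$. Sum over $n$ and $\omega$. ∎

### A.2 An Approximate Random Walk

Put $\gamma(u)=\det(2\pi\nabla^2F(u))^{-1/2}$.

**Lemma A.2.** *For each positive analytic function $h$ on $\Omega$ there are nonnegative sequences $p_{h,t}$ of size $t=1,2,\dots$ with the following properties.*

*(a) The support of $p_{h,t}$ has at most $t^{d+1}$ points. Each of them has a saddle $y$, and $p_{h,t}^y(n)\le1$. By (A.1), $\|p^u_{h,t}\|_\infty\le1$ and $\|p^u_{h,t}\|_1\le t^{d+1}$ for every $u\in\Omega$.*

*(b) As $t\to\infty$, uniformly for $u$ and the saddle $y$ of $n$ in compact sets,*
$$p^y_{h,t}(n)=(1+o(1))\,h(y)\gamma(y)t^{-d/2},\qquad \|p^u_{h,t}\|_\infty\le(1+o(1))\,h(u)\gamma(u)t^{-d/2}.$$

*(c) For each $l$ there is a $c>0$ such that, for all sufficiently large $t,t'$ and all $u$ with $l(u)=l$,*
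$$\big|\,\|p^u_{h,t}\|_1-h(u)\big|\le e^{-ct},\qquad \|(p_{h,t}*p_{1,t'}-p_{h,t+t'})^u\|_\infty\le e^{-c\min(t,t')} .$$

*Proof.* **Construction.** Extend $F$ and $h$ holomorphically to a complex neighbourhood of $\Omega$. Choose decreasing sequences $r_l\in(0,\pi)$ and $\alpha_l>0$ such that, for $u\in C_l$ and $|\xi|\le r_l$, the point $u+i\xi$ lies in this neighbourhood and
$$\operatorname{Re}F(u+i\xi)\le F(u)-\alpha_l|\xi|^2. \tag{A.3}$$
Define the sequence of size $t$
$$J_{u,r}(n)=(2\pi)^{-d}\int_{|\xi|\le r}h(u+i\xi)\,e^{tF(u+i\xi)-n\cdot(u+i\xi)}\,d\xi .$$
It is real, by the symmetry $\xi\mapsto-\xi$.

Set $p_{h,t}(n)=J_{y,r_{l(y)}}(n)$ if $n$ has a saddle $y\in C_{K(t)}$, and $p_{h,t}(n)=0$ otherwise. Here $C_0=\emptyset$, and $K(t)$ is still to be chosen. At the saddle, the exponent has no linear term in $\xi$. Rescaling $\xi$ by $\sqrt t$, with (A.3) providing domination, gives
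$$J^y_{y,r_{l(y)}}(n)=(1+o(1))\,h(y)\gamma(y)t^{-d/2}$$
uniformly on compact sets. If $K(t)\to\infty$ slowly enough, we therefore have nonnegativity, (a), and the first part of (b).

**Fourier transform.** Fix $l$ and $0<r\le r_{l+1}$, and let $l(u)=l$. Put
$$\Phi_{h,t}(\xi)=\mathbf 1_{|\xi|\le r}\;h(u+i\xi)\,e^{t(F(u+i\xi)-F(u))}.$$
We claim that, uniformly in $u$ and $\xi\in[-\pi,\pi]^d$,
$$\sum_n p^u_{h,t}(n)\,e^{in\cdot\xi}=\Phi_{h,t}(\xi)+O(e^{-ct}). \tag{A.4}$$
Here and below, $c>0$ may decrease from line to line.

Replace the indicator in $\Phi_{h,t}$ by a smooth cutoff that is supported in $|\xi|<r$ and equals $1$ on $|\xi|\le r/2$. By (A.3), this changes the function by $O(e^{-ct})$. The Fourier coefficients $A(n)$ of the smooth function thus satisfy
$$A(n)=J^u_{u,r}(n)+O(e^{-ct}).$$
Integration by parts also gives
$$A(n)=O\big(t^{2d+2}(1+|n|)^{-2d-2}\big). \tag{A.5}$$
To prove (A.4), it suffices to show that $\sum_n|p^u_{h,t}(n)-A(n)|=O(e^{-ct})$.

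Suppose that $u'\in C_{l+1}$, and that
$$F(x)-F(u)-(x-u)\cdot n/t\le0$$
for all $x$ on the segment $[u,u']$. Apply Stokes' theorem to the holomorphic $d$-form that defines $J$, on the cylinder $[u,u']+i\{|\xi|\le r\}$. On the side of the cylinder, the integrand tilted at $u$ is $O(e^{-t\alpha_{l+1}r^2})$. Hence
$$J^u_{u,r}(n)=J^u_{u',r}(n)+O(e^{-ct}). \tag{A.6}$$

If $n$ is not remote, take $u'$ to be its saddle $y$. The segment condition holds because the convex function $F(x)-x\cdot n/t$ is minimized at $y$. Enlarging the radius from $r$ to $r_{l(y)}$ costs $O(e^{-ct})$, by (A.1) and (A.3). So $A(n)=p^u_{h,t}(n)+O(e^{-ct})$ for these $O(t^d)$ points.

If $n$ is remote, take $u'=u+\tau\omega$ as in (A.2). Then (A.6) applies, and $J^u_{u',r}(n)=O(e^{-ct})$. Thus $A(n)=O(e^{-ct})$, uniformly over remote $n$. The geometric mean of this bound and (A.5) is summable over $n$, and its sum is exponentially small. The remote mass of $p^u_{h,t}$ is exponentially small by (a) and Lemma A.1. This proves (A.4).

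**Conclusion.** Each coefficient $p^u_{h,t}(n)$ is at most $(2\pi)^{-d}\int|\Phi_{h,t}|+O(e^{-ct})$, which gives the second part of (b). Setting $\xi=0$ in (A.4) gives the first part of (c). For the second part, use a common radius $r$ for $h$ and $1$, note that $\Phi_{h,t}\Phi_{1,t'}=\Phi_{h,t+t'}$, and take Fourier coefficients. ∎

### A.3 Proof of Theorem 3.2

**Setup.** After scaling, assume that $g\ge1$. Write $p_t=p_{1,t}$ and $q_t=p_{g,t}$. Choose a positive continuous function $\phi$ on $\Omega$ such that $4\phi(u)$ is at most each constant $c$ in Lemmas A.1 and A.2(c), for $l=l(u)$ and $h\in\{1,g\}$.

Put $t_j=2^jt_0$. At stage $j$ we will use a fixed finite list of inequalities, marked (T). Each involves only $F$, $g$, $\phi$, the sets $C_l$ and the sequences $p_t,q_t$. For each fixed $k$, they hold on $C_{k+2}$ once $t_j$ is large. Choose integers $T_1<T_2<\cdots$ so that they hold whenever $t_j\ge T_k$. Take $t_0\ge\max(T_2,2^{d/2+4})$, and define
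$$k(j)=\max\{k:T_k\le t_j\}.$$
This sequence is nondecreasing and tends to infinity.

We define three sequences of size $t_j$ recursively. They represent the mass that arrives at stage $j$, the mass that stops there, and the mass that is held back:
$$a_j=q_{t_j}-\sum_{i<j}\nu_i*p_{t_j-t_i},$$
$$\nu_j(n)=\begin{cases}a_j(n)-e^{-t_j\phi(y)}q_{t_j}(n)&\text{if }n\text{ has a saddle }y\in C_{k(j)},\\[2pt] 0&\text{otherwise,}\end{cases}$$
$$b_j=a_j-\nu_j .$$
The weights of the theorem will be $\nu(n,t_j)=\nu_j(n)$.

**Positivity.** We prove by induction that
$$a_j(n)\ge2e^{-t_j\phi(y)}q_{t_j}(n)\quad\text{whenever }n\text{ has a saddle }y\in C_{k(j)+2}. \tag{A.7}$$
Suppose that this holds for all $i<j$. Then $0\le\nu_i\le q_{t_i}$ for $i<j$. Lemma A.2(a) gives, for all $u\in\Omega$ and $i<j$,
$$\|\nu_i^u\|_1\le t_i^{d+1},\qquad \|b_i^u\|_1\le3t_i^{2d+2}. \tag{A.8}$$
Fix $n$ with saddle $y\in C_{k(j)+2}$.

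*Case 1: $j=0$, or $y\notin C_{k(j-1)+1}$.* Little mass has yet stopped near $y$. Indeed, for $i<j$, (A.1) and (T) at stage $i$ give
$$\|\nu_i^y\|_1\le t_i^{d+1}e^{-\beta_{k(i)}t_i}\le1/t_i .$$
These bounds sum to at most $2/t_0$. Since $t_j-t_i\ge t_j/2$, Lemma A.2(b) and (T) give
$$q^y_{t_j}(n)\ge\tfrac12\gamma(y)t_j^{-d/2},\qquad \|p^y_{t_j-t_i}\|_\infty\le2\gamma(y)(t_j/2)^{-d/2}.$$
As $t_0\ge2^{d/2+4}$, it follows that $a_j(n)\ge q_{t_j}(n)/2$. This implies (A.7), since $e^{-t_j\phi(y)}\le1/4$ by (T).

*Case 2: $j\ge1$ and $y\in C_{k(j-1)+1}$.* Write $t=t_{j-1}$, so that $t_j=2t$. By the definitions,
$$a_j-b_{j-1}*p_t=(q_{2t}-q_t*p_t)-\sum_{i<j-1}\nu_i*(p_{2t-t_i}-p_{t-t_i}*p_t).$$
Here $t-t_i\ge t/2$. Lemma A.2(c), (A.8) and (T) therefore give
$$|a_j^y(n)-(b_{j-1}*p_t)^y(n)|\le(1+t^{d+1})\,e^{-2t\phi(y)}. \tag{A.9}$$

We now bound the convolution $\sum_m b_{j-1}^y(m)\,p_t^y(n-m)$ from below. By Lemma A.1 and (A.8), the points $m$ that are remote from $y$ contribute at most $6d\,t^{2d+2}e^{-4t\phi(y)}$ in absolute value.

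Every other $m$ has a saddle $y'\in C_{l(y)+1}\subseteq C_{k(j-1)+2}$. The induction hypothesis and the definition of $b_{j-1}$ then give
$$b_{j-1}(m)\ge e^{-t\phi(y')}q_t(m)\ge0 .$$
Among these terms we retain only a lattice point $m$ nearest to $n/2$. At size $t$, the saddles of $m$ and $n-m$ are within $O(1/t)$ of $y$. By (A.1), Lemma A.2(b), the continuity of $\phi$ and (T), this term is at least $t^{-d-1}e^{-3t\phi(y)/2}$.

Combining these bounds with (A.9), and using (T) once more,
$$a_j^y(n)\ge t^{-d-1}e^{-3t\phi(y)/2}-(1+t^{d+1})e^{-2t\phi(y)}-6d\,t^{2d+2}e^{-4t\phi(y)}\ge2e^{-2t\phi(y)} .$$
Since $q^y_{2t}(n)\le1$, this proves (A.7). Thus every $\nu_j$ is nonnegative, and (A.8) holds for all $i$.

**Summation.** Fix $l$, let $u\in C_l$, and suppose that $k(j)\ge l+1$. If $n$ is not remote from $u$, then it has a saddle $y\in C_{l+1}$, and $b_j(n)=e^{-t_j\phi(y)}q_{t_j}(n)$. Lemma A.1 and (A.8) control the remote points. It follows that $\|b_j^u\|_1$ is exponentially small in $t_j$.

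On the other hand, summing the definition of $b_j$ gives
$$\sum_n b_j^u(n)=\|q^u_{t_j}\|_1-\sum_{i<j}\|\nu_i^u\|_1\,\|p^u_{t_j-t_i}\|_1-\|\nu_j^u\|_1 .$$
By Lemma A.2(c) and (A.8), there is a $c_l>0$ such that
$$\Big|\,g(u)-\sum_{i\le j}\|\nu_i^u\|_1\Big|\le e^{-c_lt_j}\qquad(u\in C_l) \tag{A.10}$$
once $t_j$ exceeds a threshold. Neither $c_l$ nor this threshold depends on $t_0$.

Letting $j\to\infty$ proves (3.1). It then follows from (A.10) that $\|\nu^u_{j+1}\|_1\le e^{-c_lt_{j+1}/2}$ for large $j$. Each $\nu_j$ has finite support, so the series in the second property converges for $u\in C_l$ and $\lambda>F(u)-c_l/4$.

For large $t_0$, (A.10) applies with $l=1$ and $j=0$, which gives the bound in the third property. Finally, $\nu_0(n)=(1-e^{-t_0\phi(y)})q_{t_0}(n)>0$ whenever the saddle $y$ lies in $C$. ∎

### A.4 Proof of Theorem 3.3

The implication (c) ⇒ (a) is immediate.

For (a) ⇒ (b), let $\Omega$ be the interior of the convex set on which the function $L$ of (2.3) is finite. Regularity gives $S\subseteq\Omega$. On $\Omega$, the function $L$ is analytic with Hessian $\int vv^\top a\,e^{v\cdot u}\,d\mu_X$. This matrix is positive definite because the updates lie in no proper subspace. So $F=L-1$ is the required potential.

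For (b) ⇒ (c), apply Theorem 3.2 with $g=1$ and $C$ a closed ball, and put $\bar\nu(n)=\sum_t\nu(n,t)$. Since $F$ vanishes on $S$,
$$\sum_{n\in\mathbb Z^d}\bar\nu(n)\,e^{n\cdot s(z)}=1\quad\text{for all }z.$$
This defines a likelihood with update $n$. It is regular by the second property of Theorem 3.2. By the third property, its updates span $\mathbb R^d$ when $t_0$ is large.

To obtain counts, encode $n$ as $x=(n_1+m,\dots,n_d+m,m)$, where $m=\max(0,-n_1,\dots,-n_d)$. Let the rows of $\Theta$ be the $d$ coordinate vectors and $-(1,\dots,1)$, so that $\Theta^\top x=n$. Take the image of $\bar\nu$ as the base measure. Then (2.1) holds with $\theta_X=0$, $\rho=0$ and $\chi=0$. The harmonium is regular because $|x|$ is bounded by a constant multiple of $|n|$. ∎

### A.5 Proof of Corollary 3.4

Identify $\mathcal Z$ with $S$. If a potential $F$ vanishes on $S$, then for $x,y\in S$,
$$\nabla F(y)\cdot(y-x)=D(y,x)\ge c|x-y|^2,$$
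because the convex hull of $S$ is compact. So $\theta_Z=\nabla F(y)$ gives the required maximum at $y$.

For the converse, we first construct a smooth convex function that vanishes on $S$. This step is essentially due to Ghomi [7]. Take a parameter that has the required maximum at $y_0$, and project it onto the normal spaces of $S$ at nearby points $y$. The projected parameter has a unique nondegenerate maximum at $y$. A partition of unity then gives a smooth normal field $\theta(y)$ with
$$\theta(y)\cdot(y-x)\ge c|x-y|^2\qquad(x,y\in S). \tag{A.11}$$

Let $\pi$ be the nearest-point projection onto $S$, and define near $S$
$$F_1(x)=\theta(\pi x)\cdot(x-\pi x)+M|x-\pi x|^2 .$$
On $S$, this function vanishes and has gradient $\theta$. Its Hessian is positive definite in tangential directions by (A.11), and hence in all directions when $M$ is large. On a small compact neighbourhood $U$ of $S$, we therefore have
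$$F_1(x)\ge F_1(y)+\nabla F_1(y)\cdot(x-y)+c'|x-y|^2\qquad(x,y\in U)$$
for some $c'>0$. For nearby pairs this follows from the Hessian, and for other pairs from (A.11) and continuity.

The maximum of the right side over $y\in U$ is a strongly convex function on $\mathbb R^d$ that agrees with $F_1$ on $U$. Mollify it, and patch the result to $F_1$ with a cutoff that equals $1$ near $S$ and is supported in the interior of $U$. The mollifications converge in $C^2$ on the support of the cutoff. We thus obtain a smooth function $F_2$ with positive definite Hessian that vanishes on $S$.

By Cartan's Theorem A [4], the ideal of a closed analytic submanifold of $\mathbb R^d$ is generated at each point by global analytic functions. Fix a closed ball with $S$ in its interior. Finitely many such functions $f_i$ generate the ideal throughout the ball. Hadamard's lemma and a partition of unity give $F_2=\sum_i a_if_i$ there, with smooth coefficients $a_i$. Approximating the $a_i$ by polynomials in $C^2$ gives a potential that vanishes on $S$. ∎

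### A.6 Proof of Theorem 4.2

Let $F$ be a potential that vanishes on $S$, and put
$$g(u)=e^{\rho\cdot u+\chi+\varepsilon}-e^{\psi_N(\theta_N+\Theta u)} .$$
Since $\psi_N$ is convex, $g$ is positive and analytic on an open convex set containing $S$. Choose a bounded open convex set $\Omega'\supset S$ whose closure lies in this set and in the domain of $F$.

Because its rows positively span $\mathbb R^d$, the matrix $\Theta$ has a left inverse $B$. For the same reason, there is a vector $a$ with strictly positive entries and $\Theta^\top a=0$. On the bounded convex set
$$\{\eta\in\mathbb R^k: B\eta\in\Omega',\ |\eta-\Theta B\eta|<1\},$$
define
$$\tilde F(\eta)=F(B\eta)+|\eta-\Theta B\eta|^2+M\,a\cdot\eta .$$
This is a potential that vanishes on $\Theta S$. For large $M$, every coordinate of its gradient exceeds $1$.

Apply Theorem 3.2 to $\tilde F$ and $g(B\eta)$, with $C$ a closed ball and $t_0>R$ large. The weights $\bar\nu(n)=\sum_t\nu(n,t)$ are supported on vectors whose entries all exceed $R$, and
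$$\sum_n\bar\nu(n)\,e^{n\cdot\Theta s(z)}=g(s(z)).$$
Set $\mu_N'(n)=\mu_N(n)+e^{-n\cdot\theta_N}\bar\nu(n)$. The new partition function at $\theta_N+\Theta s(z)$ is $e^{\rho\cdot s(z)+\chi+\varepsilon}$, so the new code is conjugated.

It is regular by the second property of Theorem 3.2. By the third property, the support of $\mu_N'$ lies in no affine hyperplane. Since $\Theta$ is injective, the code distinguishes the points of $S$. Finally, every new probability is at least $e^{-2\varepsilon}$ times the old one, which gives the total variation bound. ∎

### A.7 Proof of Theorem 4.3

*Part 1.* The potential $|u|^2-1$ vanishes on the sphere. If the $w_i$ positively span, apply Theorem 4.2 to independent Poisson neurons, with $\varepsilon$ large enough.

Conversely, consider a regular conjugated code whose tuning vectors do not positively span. There is a unit vector $\omega$ with $w_i\cdot\omega\le0$ for all $i$. Write (2.3) as $L(u)=\sum_vc_ve^{v\cdot u}$, where $c_v>0$ and $v$ ranges over the possible updates $\Theta^\top n-\rho$.

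Only finitely many values of $v\cdot\omega$ exceed any given number, so there is a largest value $b$. For $\lambda\ge1$ we have $L(\lambda\omega+u)\le e^{(\lambda-1)b}L(\omega+u)$. Hence $L$ is finite on a neighbourhood of the ray $\{\lambda\omega:\lambda\ge1\}$.

Choose a unit vector $\omega'\perp\omega$. The identity $L(\omega\cos\zeta+\omega'\sin\zeta)=1$ continues analytically to $\zeta=i\tau$. Dividing by $e^{b\cosh\tau}$ and using dominated convergence gives
$$e^{-b\cosh\tau}=\sum_{v\cdot\omega=b}c_v\,e^{i\,v\cdot\omega'\sinh\tau}+o(1)\qquad(\tau\to\infty).$$
The sum is a nonzero almost periodic function of $\sinh\tau$. It is bounded and does not tend to zero, so $b=0$.

Now $v\cdot\omega\le0$ for every update, and $L(\omega)=L(-\omega)$ forces $v\cdot\omega=0$. Thus $L(0)=L(\omega)=1$. For every unit vector $z$, it follows that
$$\sum_vc_v\big(\cosh(v\cdot z)-1\big)=0 .$$
Every update is therefore zero, and the code is not informative. Finally, the smallest sets that positively span $\mathbb R^d$ have $d+1$ elements.

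*Part 2.* For Poisson neurons, (2.1) reads $\sum_ie^{\theta_{N,i}+w_i\cdot z}=\rho\cdot z+\chi$. If the code is informative, a longest tuning vector $w$ is nonzero. Put $\omega=w/|w|$, and continue the identity to $z=\omega\cosh\tau+i\omega'\sinh\tau$. The terms with $w_i=w$ are positive and dominate the others. The left side thus grows like $e^{|w|\cosh\tau}$, while the right side is $O(e^\tau)$. This is a contradiction.

*Part 3.* For independent neurons, $\psi_N$ is a sum of univariate log-partition functions. Group the nonzero tuning vectors by the lines that they span, and choose a unit vector $\omega_j$ on each line. Equation (2.1) says that $\sum_j\Psi_j(\omega_j\cdot z)$ is affine on the sphere. Here $\Psi_j$ is, up to a constant, the cumulant generating function of
$$Y_j=\sum_{i\in\text{group }j}(w_i\cdot\omega_j)N_i$$
under the natural parameters $\theta_N$.

Expand $\Psi_j=\sum_m\alpha_{jm}G_m$ on $[-1,1]$ in the Gegenbauer polynomials of the sphere, normalized by $G_m(1)=1$. Projecting onto the spherical harmonics of degree $m\ge2$ gives
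$$\sum_j\alpha_{jm}G_m(\omega_j\cdot z)=0 .$$
For $d\ge3$ and $|x|<1$, we have $G_m(x)\to0$. The matrices $\big(G_m(\omega_j\cdot\omega_{j'})\big)$ therefore tend to the identity, so all $\alpha_{jm}$ vanish for large $m$.

Each $\Psi_j$ is thus a polynomial. By Marcinkiewicz's theorem [12], a polynomial cumulant generating function has degree at most two, so $Y_j$ is normal or constant. Since $Y_j$ is discrete, it is constant. Hence $\Theta^\top N=\sum_jY_j\omega_j$ is constant, and the code is not informative. ∎
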